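# Precise Minimax Regret for Online Logistic Regression with Categorical Features, and a Conditional Gap for Efficient Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online logistic regression with binary labels, unrestricted weights and $k$ categorical features, each taking $m$ values. In the usual indicator encoding there are $d=1+k(m-1)$ weights and $N=m^k$ feature vectors. The feature vectors arrive one at a time. We determine the leading term of the minimax regret in high dimension, both for arbitrary learners and, under a standard cryptographic assumption, for polynomial-time learners.

For $k\to\infty$ and $T\ge d^{17}$ rounds we prove unconditionally that the minimax regret is
$$(1+o(1))\Big(d\log N+\frac d2\log T\Big),$$
which is $\Theta(d^2)$ for fixed $m$ and polynomial $T$. Now assume that learning with errors with a subexponential modulus, or low-density subset sum, is hard. For $m=k^{o(1)}$ and polynomial $T$, we prove that the best regret attainable in polynomial time is
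$$(1+o(1))\min\Big\{T\log 2,\ \frac{d^2}{2}\log d\Big\}.$$
Under the same assumption, efficient online learning of Boolean threshold functions requires $\Omega(d^2\log d)$ mistakes. The bound of Maass and Turán is then optimal in polynomial time, although the halving algorithm makes at most $d^2$ mistakes.

## 1. Introduction

Many applications of logistic regression have a large number of features, each taking one of a few values. An online learner sees the features of an example, assigns a probability to its label, and pays the logarithmic loss. Its *regret* after $T$ rounds is its total loss minus that of the best weight vector in hindsight. Jacquet, Shamir and Szpankowski (2021) evaluated the minimax regret for categorical features when the dimension $d$ is fixed and the feature sequence is known. It equals $\frac d2\log T$ plus an explicit constant, up to a vanishing error. They asked for precise results in other ranges of $d$, $T$ and the number $N$ of feature vectors.

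In this paper the dimension grows, $N$ may be exponential in it, and the features are revealed online. In this range the minimax regret is attained by a mixture of exponentially many experts, so we must also ask whether a feasible algorithm can reach it. We show that, under a standard assumption, none can, and we compute the best regret that is feasible.

To fix ideas, take binary features and let $T\ge d^{17}$ be polynomial in $d$. Theorems 1 and 2 then give
$$\text{minimax regret}\sim d^2\log 2,\qquad \text{polynomial-time minimax regret}\sim\frac{d^2}{2}\log d .$$
The first formula and the upper bound in the second are unconditional. The lower bound in the second assumes the hardness of learning with errors (LWE) with a subexponential modulus, or of low-density subset sum. It comes from a linearly separable sequence of almost $\frac12d^2\log_2d$ examples on which no efficient learner does noticeably better than a fair coin.

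The proof uses the following idea. A lower bound for online learning usually reveals the digits of the weights by binary search. To test a new digit, a feature vector must cancel all earlier digits. It holds only $d$ bits, so the search stops after about $d$ digits per weight. We take the digits from a pseudorandom generator whose output is an *integer linear function* of a short seed. Once a block of digits has been revealed, later examples cancel it by displaying only its seed. A second ingredient, which we call a ruler, supplies thresholds at about $\frac12d\log_2d$ binary positions while leaving almost all $d$ directions free for the search.

We now review related work. Bayesian mixtures have regret $O(d\log(WT))$ for normalized features and weights of norm at most $W$ (Kakade and Ng, 2005; Foster et al., 2018; Shamir, 2020). Di Gennaro et al. (2026) study their efficient implementation. When the feature sequence is known in advance, unrestricted weights cost only $O(d\log T)$; see Qian et al. (2024) and Chardon et al. (2026). Drmota et al. (2026) give precise results for large weights in fixed dimension. Liu et al. (2024) express the online minimax regret as a Shtarkov sum over feature strategies. None of these works gives a computational lower bound.

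There are $2^{(1+o(1))d^2}$ threshold functions on the Boolean cube (Zuev, 1989), and the halving algorithm of Littlestone (1988) makes at most $d^2$ mistakes. Maass and Turán (1994) gave polynomial-time learners with $O(d^2\log d)$ mistakes and a lower bound of order $d^2$. To the best of our knowledge, it was not known whether efficient learners can avoid the logarithm. Cryptographic and complexity-theoretic gaps in online or sample-efficient learning are known for specially constructed classes or distributions (Blum, 1994; Servedio, 2000; Blanc et al., 2025). Our domain is the full product of the feature alphabets, and the learner may be improper.

Several ideas are borrowed. Additive generators go back to Impagliazzo and Naor (1996). Our ruler builds on the constructions of threshold functions with large weights by Håstad (1994) and Alon and Vu (1997). The two upper bounds combine known tools, which we credit where they are used. The lower bounds are the main contribution.

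## 2. Problem Formulation and Notation

Let $k,m\ge2$. Each of $k$ features takes a value in $\{0,\dots,m-1\}$. We encode an example by $\mathbf x\in\{0,1\}^d$, where $d=1+k(m-1)$. One coordinate is constantly $1$. For $a\ne0$, the coordinate $(f,a)$ equals $1$ exactly when feature $f$ has value $a$. There are $N=m^k$ such vectors and they span $\mathbf R^d$. Note that $k,m,\log N\le d$. Logarithms are natural unless a base is shown.

For labels $y_t\in\{-1,1\}$ and $p(s)=(1+e^{-s})^{-1}$, put
$$P(y^T|\mathbf x^T,\mathbf w)=\prod_{t=1}^Tp(y_t\langle\mathbf x_t,\mathbf w\rangle),\qquad L(\mathbf w)=-\log P(y^T|\mathbf x^T,\mathbf w).$$
A sequence is *separable* if some $\mathbf w$ has $y_t\langle\mathbf x_t,\mathbf w\rangle>0$ for all $t$. In that case $\inf L=0$.

A learner $Q$ knows $k,m,T$. In round $t$ it sees $\mathbf x^t$ and $y^{t-1}$ and outputs a distribution $Q_t$ on $\{-1,1\}$. We define
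$$R_T(Q)=\max_{\mathbf x^T,y^T}\Big(\mathbf E\sum_{t=1}^T-\log Q_t(y_t)-\inf_{\mathbf w\in\mathbf R^d}L(\mathbf w)\Big),\qquad r_T^*=\inf_QR_T(Q),$$
where the expectation is over the learner's coins. The learner is *efficient* if it is a randomized algorithm running in time polynomial in $d$ and $T$. In asymptotic statements about efficient learners, $m$ and $T$ are efficiently computable functions of $k$.

By Jensen's inequality, randomization does not lower $r_T^*$. A *feature strategy* chooses $\mathbf x_t$ as a function of $y^{t-1}$. Along any such strategy, the products $\prod_tQ_t(y_t)$ of a deterministic learner sum to one. As in Shtarkov (1987), it follows that
$$r_T^*\ge\log\sum_{y^T}\sup_{\mathbf w}P\big(y^T|\mathbf x^T(y^T),\mathbf w\big).\tag{1}$$

Our computational assumption is the existence of the following object.

**Definition.** An *additive generator with exponent* $\gamma\in(0,1)$ consists of two randomized polynomial-time algorithms. Given $\ell$ in unary, the first outputs $\boldsymbol\alpha\in\mathbf Z^r$, where $r=r(\ell)\le\ell^\gamma$ for large $\ell$. Given also $\boldsymbol\alpha$, the second outputs a *seed* $\boldsymbol\sigma\in\{0,1\}^r$. We require that:

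- the output $z=\langle\boldsymbol\alpha,\boldsymbol\sigma\rangle$ always lies in $\{0,\dots,2^\ell-1\}$;
- for $U$ uniform on this set and independent of $\boldsymbol\alpha$, every randomized polynomial-time test distinguishes $(\boldsymbol\alpha,z)$ from $(\boldsymbol\alpha,U)$ with advantage $\ell^{-\omega(1)}$.

A test can sample further seeds itself. By the usual hybrid argument, polynomially many outputs with the same $\boldsymbol\alpha$ and independent seeds are therefore indistinguishable from independent uniform numbers.

Appendix B obtains additive generators from either of two standard assumptions. In both, $\kappa\in(0,1)$ is fixed and the parameter $n$ grows.

- **LWE($\kappa$).** Let $q=2^{\lfloor n^\kappa\rfloor}$ and let $A$ be uniform in $\mathbf Z_q^{n\times n}$. Let $\mathbf s,\mathbf e$ have independent discrete Gaussian entries of width $n$, truncated to $[-n^2,n^2]$. Then $(A,A\mathbf s+\mathbf e\bmod q)$ is indistinguishable from uniform. This is the normal form (Applebaum et al., 2009) of the problem of Regev (2009).
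- **Subset sum($\kappa$).** Let $n=\lceil\ell^{1/(1+\kappa)}\rceil$. Given $n$ uniform $\ell$-bit numbers, the sum of a random subset of them modulo $2^\ell$ is indistinguishable from uniform. This is the generator of Impagliazzo and Naor (1996). The lattice attack of Lagarias and Odlyzko (1985) needs $\ell$ of order $n^2$.

Each assumption gives every exponent $\gamma>1/(1+\kappa)$. For our precise formula, one arbitrarily small $\kappa>0$ is enough.

## 3. Main Results

We begin with efficient learners.

**Theorem 1** *(i) There is an efficient learner $Q$ such that, for all $k,m,T\ge2$,*
$$R_T(Q)\le\min\Big\{T\log2,\ \frac{d^2}2\log(k+1)+O(d\log(dT))\Big\}.$$

*(ii) Assume that an additive generator with some exponent $\gamma<1$ exists. Let $k\to\infty$, $m=k^{o(1)}$ and $T\le k^{O(1)}$. Then every efficient learner $Q$ satisfies*
$$R_T(Q)\ge(1-o(1))\min\Big\{T\log2,\ \frac{d^2}2\log k\Big\}.\tag{2}$$
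*More generally, if $m\le k^{\mu+o(1)}$ with $0\le\mu<1-\gamma$, then (2) holds with its second term multiplied by $1-\mu/(1-\gamma)$.*

When $m=k^{o(1)}$ we have $\log k\sim\log d$, which gives the formula in the abstract. Without the restriction on running time the answer is different.

**Theorem 2** *For all $k,m\ge2$ and $T\ge3$,*
$$r_T^*\le d\log N+\frac d2\log T+d\log\log T+O(d).\tag{3}$$
*If $d^{17}\le T\le N$, then*
$$r_T^*=d\log N+\frac d2\log T+O(d\log d).$$
*As $k\to\infty$, uniformly in $m$ and $T\ge d^{17}$, we have $r_T^*\sim d\log N+\frac d2\log T$. All implied constants are absolute.*

We have not tried to reduce the exponent $17$. The gap between the two theorems needs only (3), which holds for every horizon $T\ge3$.

**Large $m$.** Grant the assumption of Theorem 1(ii), and take $m=k^{o(1)}$ and polynomial $T\ge d^{17}$. The ratio of the efficient minimax regret to $r_T^*$ is then asymptotic to
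$$\frac{(m-1)\log k}{2\log m}.$$
Suppose that LWE($\kappa$) holds for all $\kappa<1$. Then for $m\le k^\mu$ with $\mu<1/2$, the efficient regret at these horizons is $\Theta(d^2\log k)$. The gap can therefore be polynomial in $d$. We do not determine the efficient regret for larger alphabets.

**Numerical feature values.** Jacquet et al. (2021) use the letters of the alphabet as numbers. Fix a finite set of at least two integers and keep one constant coordinate, so that $d=k+1$. Restricting to two letters gives the case $m=2$ after an affine change of variables, so (2) applies under the same assumption. The feature vectors have norm $O(\sqrt d)$, so the proof in Appendix A gives regret $\frac{d^2}2\log d+O(d^2+d\log T)$. The leading term for efficient learners is thus the same for every such alphabet.

### 3.1. Extension to mistake bounds

**Corollary 3** *Let $m=2$ and $d^2\log_2d\le T\le d^{O(1)}$. Assume that an additive generator with exponent less than one exists. On separable sequences of length $T$, the optimal worst-case expected number of mistakes of an efficient randomized classifier is*
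$$\big(\tfrac14+o(1)\big)\,d^2\log_2d .$$

Here "optimal" means that one efficient classifier achieves this value and every efficient classifier is subject to it as a lower bound.

## 4. Analysis

We first construct the ruler, and then use it to prove Theorem 1(ii) and Corollary 3. Theorem 2 is proved last. Theorem 1(i) is proved in Appendix A.

### 4.1. A ruler made of binary features

Let $g=2^\nu$ and $h\ge2$. A *chain* consists of $hg$ coordinates, divided into blocks $0,\dots,h-1$. Each block is indexed by $\xi\in\{0,1\}^\nu$. For nonempty $S\subseteq[\nu]$ put $\beta_S=2^{|S|-1}$.

**Lemma 4** *On a chain there exist:*

- *$(h-1)g$ linearly independent $0/1$ vectors, called links;*
- *real vectors $\mathbf u_S$, for $\emptyset\ne S\subseteq[\nu]$;*
- *$0/1$ vectors $\boldsymbol\tau_{S,\theta}$, for such $S$ and integers $0\le\theta<\beta_S^h$.*

*They have the following properties.*

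*(a) Every link is orthogonal to every $\mathbf u_S$.*

*(b) $\langle\boldsymbol\tau_{S,\theta},\mathbf u_S\rangle=-\theta$.*

*(c) $\langle\boldsymbol\tau_{S,\theta},\mathbf u_{S'}\rangle=0$ unless $S'\subseteq S$.*

*The links and the $\boldsymbol\tau_{S,\theta}$ are computable in time polynomial in $hg$.*

**Proof.** We identify vectors on a block with functions of $\xi$. The monomials $\phi_U(\xi)=\prod_{s\in U}\xi_s$, for $U\subseteq[\nu]$, form a basis. The parity functions expand as
$$\pi_U(\xi):=\Big(\sum_{s\in U}\xi_s\Big)\bmod2=\sum_{\emptyset\ne V\subseteq U}(-2)^{|V|-1}\phi_V(\xi).\tag{4}$$

For $1\le i<h$ and $U\subseteq[\nu]$, take the link equal to $\phi_U$ on block $i$, to $\pi_U$ on block $i-1$, and to zero elsewhere. A nontrivial combination of links is nonzero on the largest block $i$ that it uses. Hence the links are independent.

Define the blocks $u_S^0,\dots,u_S^{h-1}$ of $\mathbf u_S$ by
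$$\langle\phi_U,u_S^0\rangle=\mathbf 1[U=S],\qquad\langle\phi_U,u_S^i\rangle=-\langle\pi_U,u_S^{i-1}\rangle .$$
This gives (a). By (4) and induction on $i$,
$$\langle\phi_U,u_S^i\rangle=0\ \text{ unless }S\subseteq U,\qquad\langle\phi_S,u_S^i\rangle=\epsilon_i\beta_S^i,\tag{5}$$
where $\epsilon_i=(-1)^{i|S|}$.

For $\zeta\in\{0,1\}^S$, the indicator of $\{\xi:\xi|_S=\zeta\}$ is a combination of the $\phi_U$ with $U\subseteq S$. Its coefficient at $\phi_S$ is $+1$ for $\beta_S$ choices of $\zeta$ and $-1$ for the other $\beta_S$ choices. These indicators have disjoint supports. Adding suitable ones gives a $0/1$ function of $\xi|_S$ whose coefficient at $\phi_S$ is any prescribed integer in $[-\beta_S,\beta_S]$.

Write $\theta=\sum_{i<h}\theta_i\beta_S^i$ with $0\le\theta_i<\beta_S$. On block $i$, let $\boldsymbol\tau_{S,\theta}$ be such a function with coefficient $-\epsilon_i\theta_i$. Now (b) and (c) follow from (5). ∎

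Most sets $S$ have about $\nu/2$ elements. A chain therefore provides about $\nu/2$ bits of thresholds per coordinate. This is the source of the constant $\frac12$ in (2).

### 4.2. Proof of Theorem 1(ii) and Corollary 3

Both results follow from the next statement.

**Proposition 5** *Assume that an additive generator with exponent $\gamma$ exists. Let $m\le k^{\mu+o(1)}$, and fix a rational $\eta$ with $\mu/(1-\gamma)<\eta<1$. There is an efficiently samplable distribution on separable sequences of length*
$$T_0=(1-\eta-o(1))\frac{d^2}2\log_2k$$
*with the following property. For every predictor running in time polynomial in $k$, and for $d\le T\le T_0$,*
$$\frac1T\sum_{t=1}^T\mathbf E\,Q_t(y_t)\le\frac12+o(1).\tag{6}$$

**Proof.** *Parameters.* Let $h=\lceil k^\eta\rceil$, and let $g=2^\nu$ be the largest power of two not exceeding $k/(h\log_2k)$. Put
$$C=\Big\lfloor\frac k{hg}\Big\rfloor-1,\qquad b=\Big\lfloor\frac\nu2-\nu^{2/3}\Big\rfloor,\qquad\lambda=\lceil\log_2(k+1)\rceil,\qquad\ell=bh-\lambda .$$
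Let $\mathcal S=\{S\subseteq[\nu]:|S|>b\}$. Then $C\to\infty$ and
$$Chg\sim k,\qquad|\mathcal S|\sim g,\qquad b\sim\frac{1-\eta}2\log_2k,\qquad\ell\sim bh=k^{\eta+o(1)}.\tag{7}$$
The estimate of $|\mathcal S|$ follows from Chebyshev's inequality. Every $S\in\mathcal S$ has $\beta_S^h\ge2^{bh}$. We run the generator with output length $\ell$ and draw $\boldsymbol\alpha\in\mathbf Z^r$ once.

*Layout.* Form $C$ disjoint groups of $hg$ features. For a group $c$ and a value $a\in[m-1]$, the coordinates $(f,a)$ with $f$ in group $c$ form the chain $(c,a)$. We apply Lemma 4 to every chain.

The sequence has $B=C(m-1)|\mathcal S|$ *phases*, one for each triple $(c,a,S)$ with $S\in\mathcal S$. List the triples as $(c_j,a_j,S_j)$, $j=1,\dots,B$, with $|S_j|$ nonincreasing.

To each phase $j$ we assign $r\lambda$ *seed features*, indexed by $(j,i,s)$ with $i\in[r]$ and $0\le s<\lambda$, and one *offset feature*. These take only the values $0$ and $1$, and we identify each with its coordinate for the value $1$. Their total number is
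$$B(r\lambda+1)\le\frac{mk}h\,(\ell^\gamma\lambda+1)\le k^{1+\mu-\eta(1-\gamma)+o(1)} .$$
At least $hg\ge k/(2\log_2k)$ features lie outside the groups. Since $\eta(1-\gamma)>\mu$, there is room for all seed and offset features when $k$ is large. Unused features always have the value $0$.

*Weights.* Let $V_j$ be the set of coordinates in all chains $(c,a)$ with $c\ne c_j$. For each $j$ and $v\in V_j$, draw an independent seed $\boldsymbol\sigma_{j,v}$ and put $z_{j,v}=\langle\boldsymbol\alpha,\boldsymbol\sigma_{j,v}\rangle$. Write $\mathbf z_j=(z_{j,v})_{v\in V_j}$. Define $\mathbf w_j\in\mathbf R^d$ to equal

- $\mathbf u_{S_j}$ on the chain $(c_j,a_j)$,
- $z_{j,v}$ at each $v\in V_j$,
- $-2^s\alpha_i$ at the seed feature $(j,i,s)$,
- $\frac12$ at the offset feature of phase $j$,

and zero elsewhere.

*Examples.* Let $\mathbf e$ be a link of a chain inside $V_j$, and let $0\le\theta<2^{bh}$ be an integer. We define a feature vector $\mathbf x(j,\mathbf e,\theta)$.

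On the groups it equals $\mathbf x^\circ=\mathbf e+\boldsymbol\tau_{S_j,\theta}$, where $\boldsymbol\tau_{S_j,\theta}$ is placed on the chain $(c_j,a_j)$. The two terms lie in different groups, and each uses a single nonzero value. Hence $\mathbf x^\circ$ is a valid assignment.

For each $j'<j$ and $i\in[r]$, the seed features $(j',i,s)$, $0\le s<\lambda$, display the binary digits of
$$n_{j',i}=\sum_{v\in V_{j'}}x^\circ_v\,(\boldsymbol\sigma_{j',v})_i\in\{0,\dots,k\}.$$
The offset feature of phase $j$ has the value $1$. All remaining features have the value $0$.

We claim that $\mathbf x=\mathbf x(j,\mathbf e,\theta)$ satisfies
$$\langle\mathbf x,\mathbf w_{j'}\rangle=0\quad(j'<j),\qquad\langle\mathbf x,\mathbf w_j\rangle=\langle\mathbf e,\mathbf z_j\rangle-\theta+\tfrac12 .\tag{8}$$

Take $j'<j$. By Lemma 4(a), $\mathbf e$ is orthogonal to the part $\mathbf u_{S_{j'}}$ of $\mathbf w_{j'}$. The same holds for $\boldsymbol\tau_{S_j,\theta}$. Indeed, either it lies on a different chain, or $S_{j'}\ne S_j$ and $|S_{j'}|\ge|S_j|$, so that Lemma 4(c) applies. The coordinates in $V_{j'}$ contribute $\sum_i\alpha_in_{j',i}$, and the seed features of phase $j'$ contribute its negative. The offset feature of phase $j'$ is off. This proves the first identity.

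For the second, note that $\boldsymbol\tau_{S_j,\theta}$ vanishes on $V_j$ and that the seed features of phase $j$ are off. Lemma 4(b) then gives the claim.

Give $\mathbf x(j,\mathbf e,\theta)$ the label $+1$ if $\langle\mathbf e,\mathbf z_j\rangle\ge\theta$, and $-1$ otherwise. There are finitely many such examples. By (8), all of them are separated by $\sum_j\varepsilon^j\mathbf w_j$ when $\varepsilon>0$ is small enough.

*The sequence.* There are $M=(C-1)(m-1)(h-1)g$ links inside $V_j$, and they are linearly independent. Each satisfies $0\le\langle\mathbf e,\mathbf z_j\rangle<k2^\ell\le2^{bh}$.

Phase $j$ takes these links in a fixed order. For each link it performs a binary search with $bh$ examples $\mathbf x(j,\mathbf e,\theta)$. The labels are thus the binary digits of $\langle\mathbf e,\mathbf z_j\rangle$, most significant first. By (7), the total length is
$$T_0=BMbh\sim(Chg)^2(m-1)^2b\sim(1-\eta)\frac{d^2}2\log_2k .$$

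*Unpredictability.* Let $\mathcal F_j$ consist of $\boldsymbol\alpha$ and all seeds of the phases before $j$. The sequence up to the end of phase $j$ is efficiently computable from $\mathcal F_j$ and $\mathbf z_j$. It does not use the seeds of phase $j$. In *ideal experiment $j$* we compute this prefix with $\mathbf z_j$ replaced by independent uniform $\ell$-bit numbers.

Condition on $\mathcal F_j$ in that experiment. The first $n$ searches of phase $j$ determine $n$ linearly independent forms in $\mathbf z_j$. Once all but $n$ suitable coordinates are fixed, the values of these forms determine the remaining coordinates. Hence each outcome of the $n$ searches has probability at most $2^{-n\ell}$, and their labels have entropy at least $n\ell$ bits.

For a round $t$ of phase $j$, let $p_t$ be the probability of $y_t=1$ in ideal experiment $j$, given $\mathcal F_j$ and the earlier labels. Let $H$ denote binary entropy in bits. The chain rule within each phase gives
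$$\sum_{t\le T}\mathbf E\,H(p_t)\ge\ell\Big\lfloor\frac T{bh}\Big\rfloor=(1-o(1))T,$$
because $\ell\sim bh=o(d)$ and $T\ge d$. Since $1-H(p)\ge2(p-\frac12)^2$, the average of $\mathbf E|p_t-\frac12|$ over $t\le T$ tends to zero.

The vectors $\mathbf x_1,\dots,\mathbf x_t$ are functions of $\mathcal F_j$ and the earlier labels. In the ideal experiment, every predictor therefore has $\mathbf E\,Q_t(y_t)\le\frac12+\mathbf E|p_t-\frac12|$. So (6) holds when each term is evaluated in the ideal experiment of its own phase.

Finally, consider a test that receives $\boldsymbol\alpha$ and a list of numbers, which are either generator outputs or uniform.

1. It picks $t\le T$ at random and finds the phase $j$ of round $t$.
2. It samples the seeds of the earlier phases and uses the list as $\mathbf z_j$.
3. It runs the predictor through round $t$ and accepts with probability $Q_t(y_t)$.

On generator outputs the acceptance probability is the left side of (6). On uniform numbers it is the ideal average. The test runs in time polynomial in $k$, hence in $\ell$. The two probabilities thus differ by $o(1)$, which proves (6). ∎

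**Proof of Theorem 1(ii).** If $T\le d$, present linearly independent feature vectors. Every labeling is then separable, and (1) gives $R_T(Q)\ge T\log2$.

Otherwise put $T'=\min\{T,T_0\}$. Present the first $T'$ examples of Proposition 5, and repeat the last one until round $T$. The sequence is separable and losses are nonnegative. Jensen's inequality and (6) give
$$R_T(Q)\ge-T'\log\big(\tfrac12+o(1)\big).$$
This holds for every admissible $\eta$. Letting $\eta$ decrease to $\mu/(1-\gamma)$ proves the theorem. The case $m=k^{o(1)}$ is $\mu=0$. ∎

**Proof of Corollary 3.** A classifier is a predictor whose $Q_t$ are point masses. By (6), it makes at least $(\frac12-o(1))T_0$ mistakes in expectation. Letting $\eta\to0$ gives the lower bound.

For the upper bound we use a standard conversion (cf. Cesa-Bianchi et al., 1997). Run the learner of Theorem 1(i), and let $s\ge\frac12$ be the larger of its two probabilities. Output the less likely label with probability $\frac12\log_2(1/s)$, and the more likely label otherwise. Since $s(1-s)\le\frac14$, the probability of a mistake is at most $-\frac12\log_2Q_t(y_t)$ for either label. Summing over $t$ completes the proof. ∎

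### 4.3. Proof of Theorem 2

We use two elementary facts. First, $n$ affine halfspaces in $\mathbf R^d$ produce at most $(n+1)^d$ membership patterns. Second, a finite set of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. To see the second, take a basis of maximal volume and apply Cramer's rule. Following Awerbuch and Kleinberg (2008), we call such a basis a *spanner*.

**Upper bound.** We adapt the slab experts of Qian et al. (2024). Given $\mathbf w$, call $\mathbf x$ *positive* if $\langle\mathbf x,\mathbf w\rangle>\log T$, *negative* if $\langle\mathbf x,\mathbf w\rangle<-\log T$, and *central* otherwise. As $\mathbf w$ varies, at most $(2N+1)^d$ partitions arise. For each partition, fix a spanner of its central vectors.

An expert consists of a partition and a score for each member of the spanner. The scores are multiples of $T^{-1/2}$ of absolute value at most $\log T+T^{-1/2}$. The expert extends them linearly to the central vectors and gives the other vectors the scores $\pm\log T$. It predicts by applying $p$ to the score. There are at most $(2N+1)^d(2\sqrt T\log T+3)^d$ experts.

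Given $\mathbf w$, take its partition and round its scores on the spanner to the grid, independently and without bias. The score of each central vector is then unbiased, with variance at most $d/T$. The logistic loss has second derivative at most $\frac14$, so the expected total increase on central rounds is at most $d/8$.

On any other round, the expert loses at most $1/T$ if the label agrees with its sign, and less than $\mathbf w$ loses if it does not. Hence some expert has loss at most $L(\mathbf w)+d/8+1$. The uniform mixture of the experts proves (3).

**Lower bound.** The Bernoulli Shtarkov sum for $s$ rounds is at least $\sqrt{s/2}$, since by Stirling's formula each of its $s+1$ terms is at least $1/\sqrt{2s}$. Repeating $d$ independent feature vectors in (1) therefore gives
$$r_T^*\ge\frac d2\log T-O(d\log d).$$
This suffices when $\log N=O(\log d)$. We may thus assume that $d$ exceeds a large absolute constant and that $N>d^{50}$.

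Reserve $k_0=\lceil\log_m(k+1)\rceil$ features to display an integer $n\in\{0,\dots,k\}$ in base $m$, with fixed weights that give the score $-n$. Give the constant coordinate the weight zero. The other features occupy $D=(k-k_0)(m-1)$ coordinates. Let $\mathcal Z\subset\{0,1\}^D$ be the set of their nonzero assignments, and put $N'=|\mathcal Z|\ge N/d^3$.

Give these $D$ coordinates a weight vector $\mathbf u$ uniform in $[0,1)^D$. The example $(\mathbf x,n)$ has score $\langle\mathbf x,\mathbf u\rangle-n$, which is almost surely nonzero. We label it by its sign.

Let $\delta_0$, $\rho$ and $\delta_*$ be $d^{14}/N'$, $d^{19}/N'$ and $d^{40}/N'$, each rounded up to a power of two. For each power of two $\delta\in[\delta_0,\frac14]$ define two *slabs*:
$$\mathcal Z^+_\delta=\{\mathbf x\in\mathcal Z:\langle\mathbf x,\mathbf u\rangle\in\mathbf Z+(0,\delta]\},\qquad\mathcal Z^-_\delta=\{\mathbf x\in\mathcal Z:\langle\mathbf x,\mathbf u\rangle\in\mathbf Z+[-\delta,0)\}.$$

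**Lemma 6** *With probability $1-O(1/d)$, the following hold for all such $\delta$ and all $\mathbf v$ with $\|\mathbf v\|_\infty=1$.*

*(a) $\delta N'/2\le|\mathcal Z_\delta^\pm|\le2\delta N'$.*

*(b) The average of $\langle\mathbf x,\mathbf v\rangle^2$ over each slab is at least $d^{-2}/2$.*

*(c) Either $\langle\mathbf x,\mathbf v\rangle<-d^{-4}$ on at least a $d^{-5}$ fraction of $\mathcal Z_\delta^+$, or $\langle\mathbf x,\mathbf v\rangle>d^{-4}$ on at least that fraction of $\mathcal Z_\delta^-$.*

**Proof.** Two distinct nonzero $0/1$ vectors have a $2\times2$ minor equal to $\pm1$. Hence the numbers $\langle\mathbf x,\mathbf u\rangle\bmod1$ are uniform and pairwise independent.

Let $\phi$ be $1$ or $x_ix_j$, where $i=j$ is allowed. The sum of $\phi$ over a slab has mean $\delta\sum_{\mathcal Z}\phi$ and variance at most $\delta N'$. By Chebyshev's inequality, it lies within $d^{-5}\delta N'$ of its mean except with probability $d^{-4}$. There are $O(d^3)$ choices of a slab and $\phi$. Outside an event of probability $O(1/d)$, therefore, (a) holds and the slab average of each $x_ix_j$ is within $3d^{-5}$ of its average over $\mathcal Z$.

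Put $Y=\langle\mathbf x,\mathbf v\rangle$. For a uniform assignment, $Y$ is a sum of independent terms, one per feature. One term takes two values at distance $1$, each with probability at least $1/m$. So $\mathbf EY^2\ge m^{-2}\ge d^{-2}$, and deleting the zero assignment only increases this average. Passing to a slab changes the averages of $Y$ and $Y^2$ by at most $3d^{-4}$ and $3d^{-3}$. This gives (b).

Suppose that the average of $Y$ over $\mathcal Z$ is nonpositive. On $\mathcal Z_\delta^+$ we have $|Y|\le d$ and $\mathbf EY\le3d^{-4}$, while (b) gives $\mathbf E|Y|\ge d^{-3}/2$. Thus $\mathbf E\max\{-Y,0\}\ge d^{-3}/5$, and
$$\Pr(Y<-d^{-4})\ge\frac{d^{-3}/5-d^{-4}}d\ge d^{-5}.$$
If the average is positive, the same argument applies to $-Y$ on $\mathcal Z_\delta^-$. ∎

We now describe a randomized feature strategy that locates $\mathbf u$. It starts with the center $\mathbf c=(\frac12,\dots,\frac12)$ and radius $\delta=\frac12$. While $\delta>\delta_*$, it performs the following stage.

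1. Present $d^{15}$ independent uniform samples from $\mathcal P=\{(\mathbf x,n):|\langle\mathbf x,\mathbf c\rangle-n|\le2d\delta\}$.
2. Replace $\mathbf c$ by a vector consistent with their labels, and halve $\delta$.

If a step is impossible, the strategy acts arbitrarily. It uses at most $2d^{16}\le T/2$ rounds.

Fix $\mathbf u$ as in Lemma 6, and suppose that $\|\mathbf u-\mathbf c\|_\infty\le\delta$ at the start of a stage. Then $\mathcal P$ contains every example whose score has absolute value at most $\delta/2$. It contains none whose score exceeds $3d\delta$ in absolute value. Hence
$$\delta N'/4\le|\mathcal P|\le24d\delta N'.\tag{9}$$
Both bounds follow from (a), except that for $3d\delta>\frac14$ we count at most $6d\delta+1$ values of $n$ for each $\mathbf x$.

Take any $\mathbf u'$ with $\|\mathbf u'-\mathbf u\|_\infty\ge\delta/2$. Apply (c) to the direction of $\mathbf u'-\mathbf u$, with a slab width in $(\delta d^{-4}/4,\,\delta d^{-4}/2]$. Pair each resulting $\mathbf x$ with the integer $n$ nearest to $\langle\mathbf x,\mathbf u\rangle$. These examples belong to $\mathcal P$, and $\mathbf u$ and $\mathbf u'$ label them differently. By (a) and (9), they form at least a $d^{-11}$ fraction of $\mathcal P$.

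There are at most $(N+1)^d\le e^{2d^2}$ labelings. So, except with probability $e^{2d^2-d^4}$, the new center is within $\delta/2$ of $\mathbf u$. Also, by (a) and (9), a sampled example has a score of absolute value at most $\rho$ with probability at most $16\rho/\delta=O(d^{-21})$.

Call a run *successful* if $\mathbf u$ satisfies Lemma 6, the final center is within $\delta_*$ of $\mathbf u$, and all presented scores exceed $\rho$ in absolute value. A run is successful with probability at least $\frac12$. Fix the coins of the strategy so that this remains true. A label sequence determines the final center, so at least $\frac12(2\delta_*)^{-D}$ label sequences arise from successful runs.

For each of these sequences, choose a successful $\mathbf u$ that produces it. By (b), $\mathcal Z^+_{\delta_0}$ spans $\mathbf R^D$, and a spanner $\mathbf x^{(1)},\dots,\mathbf x^{(D)}$ of it satisfies
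$$\|\mathbf v\|_\infty\le2d^2\max_i|\langle\mathbf x^{(i)},\mathbf v\rangle|\qquad\text{for all }\mathbf v .$$
Let $n_i$ be the integer nearest to $\langle\mathbf x^{(i)},\mathbf u\rangle$, and let $\mathbf u^*$ solve $\langle\mathbf x^{(i)},\mathbf u^*\rangle=n_i$ for all $i$. Replacing $\mathbf u$ by $\mathbf u^*$ changes each score by at most $2d^3\delta_0<\rho$. Thus $\mathbf u^*$ still separates all the presented examples.

Continue the strategy by presenting each $(\mathbf x^{(i)},n_i)$ exactly $s=\lfloor T/(2d)\rfloor$ times. Fill the remaining rounds with the first example of the run.

Consider a large multiple of the full weight vector defined by $\mathbf u^*$, plus a fixed vector on the $D$ coordinates. As the multiple grows, the loss on the original examples and their correctly labeled repetitions tends to zero. The fixed vector sets the $D$ new scores arbitrarily. Each successful label sequence therefore contributes at least $(s/2)^{D/2}$ to the sum in (1). We obtain
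$$r_T^*\ge D\log N+\frac D2\log T-O(d\log d).\tag{10}$$

Finally, $d-D=1+k_0(m-1)$. Hence $(d-D)\log N=O(d\log d)$, and $D/d\to1$ as $k\to\infty$. If $T\le N$, then also $(d-D)\log T=O(d\log d)$ and $\log\log T\le\log d$, so (3) and (10) give the additive formula. Since $\log d=o(\log N)$ as $k\to\infty$, they also give the asymptotic equivalence. ∎

## Appendix A: An Efficient Learner

We prove Theorem 1(i). Predicting $\frac12$ has regret at most $T\log2$, so it suffices to attain the second bound. We combine a determinant bound on the weights, as in Muroga et al. (1961), with a Bayesian mixture.

**Bounded weights suffice.** Put $W=dT(k+1)^{d/2}$. We need only compete with vectors $\mathbf w$ such that $L(\mathbf w)\le L(\mathbf 0)\le T$. Their margins $m_t=y_t\langle\mathbf x_t,\mathbf w\rangle$ are at least $-T$.

The polyhedron
$$\{\mathbf w':y_t\langle\mathbf x_t,\mathbf w'\rangle\ge\min\{m_t,T\}\text{ for all }t\}$$
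is nonempty. Each of its points has loss at most $L(\mathbf w)+Te^{-T}\le L(\mathbf w)+1$.

A minimal face of this polyhedron is the solution set of some linearly independent constraints taken as equalities. Choose a solution supported on the columns of a maximal nonsingular submatrix. That submatrix has a nonzero integer determinant. Its rows have norm at most $\sqrt{k+1}$, and the right-hand sides lie in $[-T,T]$. Cramer's rule and Hadamard's inequality give $\|\mathbf w'\|_\infty\le W$.

**The mixture.** Take the uniform prior on $K=[-2W,2W]^d$. On the cube of radius $1/(dT)$ about $\mathbf w'$, the total loss exceeds $L(\mathbf w')$ by at most $1$. The Bayesian mixture therefore has regret at most
$$2+d\log(2WdT)=\frac{d^2}2\log(k+1)+O(d\log(dT)).$$

**Computation.** The predictions of the mixture are ratios of integrals $Z=\int_Ke^{-L'(\mathbf w)}d\mathbf w$, where $L'$ is the loss on at most $T$ examples. We use the theorem of Dyer, Frieze and Kannan (1991). Given a weak membership oracle for a convex body, together with a ball inside it and a ball containing it, one can estimate its volume within a factor $1\pm\varepsilon$ with probability $1-\delta$. The time is polynomial in the dimension, $1/\varepsilon$, $\log(1/\delta)$ and the encoding length of the balls.

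Put $F=T+1+d\log(2WdT)+\log(4T)$, and take an integer $J$ with $4TF^2\le J\le 8TF^2$. On the cube of radius $1/(dT)$ about the origin we have $L'\le T+1$. Hence the region $L'>F$ contributes at most $Z/(4T)$ to $Z$.

For $0\le s\le F$ we have $(1-s/J)^J\ge e^{-s-s^2/J}$, and for all $s\ge0$ we have $(1-s/J)_+^J\le e^{-s}$. It follows that
$$\Big(1-\frac1{2T}\Big)Z\le\int_K\Big(1-\frac{L'(\mathbf w)}J\Big)_+^Jd\mathbf w\le Z .$$
The middle term is the volume of the convex body
$$\{(\mathbf w,\boldsymbol\xi)\in K\times\mathbf R^J:\ 0\le\xi_i\le1-L'(\mathbf w)/J\text{ for all }i\}.$$
This body contains $[-\frac1{dT},\frac1{dT}]^d\times[0,\frac12]^J$ and lies in $K\times[0,1]^J$. It has a polynomial-time weak membership oracle, and $\log W$ is polynomial in $d$ and $T$.

In each round we can therefore estimate both predictive probabilities within a factor $e^{\pm O(1/T)}$, with failure probability at most $T^{-3}$. Mix the estimate with the uniform distribution, giving the latter the weight $1/T$. No round then costs more than $\log(2T)$, and the expected total loss exceeds that of the exact mixture by $O(1)$. ∎

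## Appendix B: Additive Generators

**From subset sum.** Let $a_1,\dots,a_n$ be uniform $\ell$-bit numbers and let $\mathbf s$ be uniform in $\{0,1\}^n$. The reduced sum is $z=\sum_ia_is_i-2^\ell c$ for an integer $0\le c<n$. Let the seed consist of $\mathbf s$ and the binary digits of $c$. Then $z$ is an integer linear function of the seed, with coefficients determined by the $a_i$. The seed length is $n+O(\log n)$.

**From LWE.** Let $n$ be the largest integer with $n\lfloor n^\kappa\rfloor\le\ell$. The remainder $\ell'=\ell-n\lfloor n^\kappa\rfloor$ is $O(n)$. Represent $A$ by integers in $[0,q)$, and write
$$(A\mathbf s+\mathbf e)\bmod q=A\mathbf s+\mathbf e-q\mathbf c .$$
With $U'$ a uniform $\ell'$-bit number, set
$$z=\sum_{i=1}^nq^{i-1}(A\mathbf s+\mathbf e-q\mathbf c)_i+q^nU'.$$
Then $0\le z<2^\ell$, and LWE($\kappa$) says that $z$ is indistinguishable from uniform given $A$.

The entries of $\mathbf s,\mathbf e,\mathbf c$ are $O(n^3)$ in absolute value. Let the seed consist of the binary digits of their positive and negative parts, together with the digits of $U'$. Then $z$ is an integer linear function of the seed, with coefficients determined by $A$. The seed length is $O(n\log n)$.

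In both cases $n=\Theta(\ell^{1/(1+\kappa)})$. Hence $r\le\ell^\gamma$ for every $\gamma>1/(1+\kappa)$ and all large $\ell$. ∎
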